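# Strongly Polynomial Algorithms for Linear Equations with Min and Max Operators Beyond Absolute Halting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear equations with min and max operators (LEMMs) whose coefficients may have either sign. Chatterjee, Luo, Saona and Svoboda bound the running time of value iteration by the spectral gap that remains after all coefficients are replaced by their absolute values. They ask whether a gap also makes general halting LEMMs tractable.

We remove the absolute values and obtain strongly polynomial bounds. First, we solve a LEMM in strongly polynomial time whenever every five policies have joint spectral radius at most $1-1/\mathrm{poly}(n)$. Second, we do the same whenever every single policy has spectral radius at most $1/4$, even if switching between policies is unstable. Finally, if all policies together have joint spectral radius $\gamma<1$, then $O(m)$ linear solves and $O(\frac{m}{1-\gamma}\log\frac{2}{1-\gamma})$ value iteration steps suffice, where $m$ is the number of actions. For single-policy radius between $1/4$ and $1$, the question remains open.

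**Keywords:** Stochastic Games, Policy Iteration, Joint Spectral Radius

## 1 Introduction

*Optimization problem.* A LEMM asks for $x\in\mathbb R^n$ with

$$
\begin{cases}
x_i=\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\
x_i=\max_{l\in\mathcal N(i)}x_l, & i\in S_{\max},\\
x_k=q_k^\top x+b_k, & k\in S_{\rm aff},
\end{cases}\tag{1}
$$

where the three index sets partition $[n]$. Fixing a probability distribution on each neighbor set $\mathcal N(i)$ gives a linear system $x=Qx+b$. We call such a matrix $Q$ a *policy*.

*Restrictive conditions.* A LEMM is *halting* if $\gamma_1=\max_Q\varrho(Q)<1$, where $\varrho$ is the spectral radius. It then has a unique solution [3]. It is *absolutely halting* if $\gamma_{\rm abs}=\max_Q\varrho(|Q|)<1$. The second condition ignores all cancellation between coefficients. Between the two lie the numbers $\gamma_k$, the worst joint spectral radius of $k$ policies:

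$$\gamma_1\le\gamma_2\le\dots\le\gamma_\infty\le\gamma_{\rm abs}.$$

*Related work on policy iteration (PI) and value iteration (VI).* Chatterjee et al. [4, Theorem 2] prove that VI solves absolutely halting LEMMs. Their iteration bound is $1/(1-\gamma_{\rm abs})$ times a factor depending on the numerical data. For halting stochastic games, where coefficients are nonnegative, they prove that PI takes $O(\frac m{1-\gamma_{\rm abs}}\log\frac1{1-\gamma_{\rm abs}})$ iterations [4, Theorem 4]. A bound of this form was obtained earlier by Akian and Gaubert [1], following work on discounted problems [8, 14, 17].

Examples in [4] show that PI can cycle under absolute halting and that VI can cycle under halting. That paper leaves open a question which we read as follows:

- *Are halting LEMMs solvable in polynomial time when $\gamma_1$ is bounded away from one?*

*Related work on contractions and complementarity.* Recent preprints compute fixed points of maximum-norm contractions in quasipolynomial time [15] and in polynomial time [11]; see also [6]. This removes the need for a gap under absolute halting, with a running time that depends on the bit length. However, the map in (1) contracts in a weighted maximum norm only if the LEMM is absolutely halting.

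For linear complementarity problems, E.-Nagy and Végh [5] give an algorithm polynomial in the bit length and in the best handicap attainable by diagonal scaling. Ma, Végh and Vladu [10] improve the dependence on the handicap. These results take the condition number as a parameter. Our main technical task is to bound such a parameter using spectral information alone.

*Our contributions.*

1. We bound a condition number, the *cycle gain*, by a polynomial in $n$ and $1/(1-\gamma_5)$. We also bound it by a polynomial in $n$ when $\gamma_1\le1/4$ (Theorem 1). The key step shows that three policies suffice to witness a large cycle gain.
2. We solve halting LEMMs with a number of operations polynomial in $n$ and the cycle gain (Theorem 2). Together with the first item, this gives our main result, Theorem 3.
3. We extend the iteration bound of [1, 4] to signed coefficients, with $\gamma_\infty$ in place of $\gamma_{\rm abs}$, using PI with lookahead (Theorem 4).

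| Assumption | Bound | Reference |
|---|---|---|
| Nonnegative, $\gamma_{\rm abs}\le1-1/\mathrm{poly}(n)$ | strongly polynomial | [1, 4] |
| $\gamma_{\rm abs}<1$ | weakly polynomial | via [11] |
| $\gamma_5\le1-1/\mathrm{poly}(n)$ | **strongly polynomial** | Theorem 3 |
| $\gamma_1\le1/4$ | **strongly polynomial** | Theorem 3 |

## 2 Preliminaries

*Notations.* Let $S=S_{\min}\cup S_{\max}$, $s=|S|\ge1$ and $m=\sum_{i\in S}|\mathcal N(i)|\le n^2$. An *action* is a pair $(i,l)$ with $l\in\mathcal N(i)$. Put $\sigma_i=1$ on $S_{\max}$, $\sigma_i=-1$ on $S_{\min}$, and $b_i=0$ on $S$. Let $v(x)$ be the right side of (1).

The set $\mathcal P$ of policies consists of the matrices with row $q_k^\top$ for $k\in S_{\rm aff}$, and with a probability vector on $\mathcal N(i)$ as row $i\in S$. A policy is *pure* if these probability vectors are unit vectors. A LEMM is *alternating* if $\mathcal N(i)\subseteq S_{\rm aff}$ for all $i\in S$.

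### 2.1 Restrictive conditions

The joint spectral radius of a bounded set $F$ of matrices is

$$\hat\varrho(F)=\lim_{t\to\infty}\ \sup_{Q_1,\dots,Q_t\in F}\|Q_t\cdots Q_1\|^{1/t}.$$

Define $\gamma_k=\sup\{\hat\varrho(F):F\subseteq\mathcal P,\ |F|\le k\}$ and $\gamma_\infty=\hat\varrho(\mathcal P)$. All LEMMs below are halting, and $x^*$ denotes the solution.

**Proposition 1.**

1. ([3]) A halting LEMM has exactly one solution.
2. ([4, Lemma 2]) If $\gamma_{\rm abs}<\theta<1$, all policies have norm at most $\theta$ in a common weighted maximum norm. In particular $\gamma_\infty\le\gamma_{\rm abs}$.
3. ([12]) If $\hat\varrho(F)<\theta$, some vector norm satisfies $\|Qx\|\le\theta\|x\|$ for all $Q\in F$ and all $x$.

The next examples separate the conditions. The *delayed copies* of a variable $w=w^{(0)}$ are affine variables with equations $w^{(k)}=w^{(k-1)}$.

**Example 1 ($\gamma_\infty$ small, $\gamma_{\rm abs}$ large).** Let $U$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$. Take $w_i=\max\{y_i,y_i'\}$, $y=\lambda Uw+c$ and $y'=-\lambda Uw+c'$. Two steps multiply $w$ by $\lambda DU$, where $D$ is diagonal and $|D|\le I$. Hence $\gamma_\infty\le\sqrt\lambda$, while $\gamma_{\rm abs}=\sqrt\lambda\,r^{1/4}$.

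**Example 2 ($\gamma_5<1<\gamma_\infty$).** For large $r$, choose an $r$-periodic sign sequence $\phi$ such that all the polynomials

$$T_l(z)=\frac2r\,\phi(l)\sum_{k=0}^{r-1}\phi(l-k-2)z^{k+2},\qquad l\in[r],$$

have modulus at most $1/3$ on $|z|=1+1/r$. Random signs work, by Hoeffding's inequality and a union bound over a net of the circle. Let $w=\max_l a_l$ and $a_l=\frac2r\phi(l)\sum_k\phi(l-k-2)w^{(k)}$.

Choosing $l\equiv t\pmod r$ at time $t$ admits the trajectory $w(t)=\phi(t)z^{-t}$, where $z\in(0,1)$ solves $\frac2r\sum_kz^{k+2}=1$. So $\gamma_\infty>1$.

With five policies, $w(t)$ is always one of five fixed convolutions of its past. Each has norm at most $1/3$ for the sequence norm $(\sum_t(1+1/r)^{2t}w(t)^2)^{1/2}$. As $\sqrt5/3<1$, this norm of $w$ is bounded in terms of the initial state, uniformly over the switching. So $\gamma_5\le r/(r+1)$.

**Example 3 ($\gamma_1\le1/4$ and $\gamma_2>1$).** Let $f(z)=\sum_kf_kz^k=(16/17)^{150}(1+z/16)^{200}$. Take $w_i=\max\{a_i,a_i'\}$ for $i=1,2$, with

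$$a_2=\sum_kf_kw_1^{(k)},\qquad a_1=\sum_k(-1)^kf_kw_2^{(k)}.$$

Define $a_i'$ by the negated right side of $a_i$. A policy multiplies $a_i$ by some $d_i\in[-1,1]$, so a nonzero eigenvalue $1/z$ satisfies $d_1d_2z^4f(z)f(-z)=1$. For $|z|\le4$, the left side has modulus at most $256(16/17)^{100}<1$. So $\gamma_1\le1/4$.

The switching $d_1=d_2=(-1)^t$ admits the trajectory $w_1(t)=z^{-t}$ whenever $z^4f(z)^2=1$. Since $f(1)>1$, there is such a $z\in(0,1)$. So $\gamma_2>1$.

### 2.2 Gains

For $i\in S$ and a real or complex vector $x$, put

$$\operatorname{osc}_i(x)=\max_{l,l'\in\mathcal N(i)}|x_l-x_{l'}|.$$

For $Q\in\mathcal P$ and $i,j\in S$, put

$$G(Q)=(I-Q)^{-1},\qquad A(Q)_{ij}=\operatorname{osc}_i(G(Q)e_j),\qquad M_{ij}=\max_{Q\in\mathcal P}A(Q)_{ij}.$$

View $M_{ij}$ as the weight of an arc $j\to i$, and multiply weights along walks. The *cycle gain* $\kappa$ is the least number $\ge1$ such that every closed walk of length $q$ has weight at most $\kappa^q$. It suffices to check $q\le s$. Different arcs may attain their weights at different policies, which is what makes $\kappa$ hard to bound.

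We use two elementary facts. First, $G(Q')-G(Q)=G(Q')(Q'-Q)G(Q)$ gives

$$\operatorname{osc}_i\big(G(Q')y-G(Q)y\big)\le\sum_{k:\,Q_k\ne Q'_k}A(Q')_{ik}\operatorname{osc}_k(G(Q)y),\tag{2}$$

where $Q_k$ denotes row $k$. Second, for all real $x,y$ there is a policy $Q$ with

$$v(x)-v(y)=Q(x-y).\tag{3}$$

Indeed, $v_i(x)-v_i(y)$ lies between the least and the greatest of the numbers $x_l-y_l$, $l\in\mathcal N(i)$.

## 3 Cycle Gain of LEMM Subclasses

We first reduce an arbitrary cycle to three policies, and then derive a contradiction from each spectral assumption. For a single matrix, the link between cycle products and spectral radii is due to Rump [13], and is used algorithmically in [10]. Here we must control many matrices at once.

**Lemma 1 (Three policies suffice).** Let $\nu\ge4s$ and suppose $\kappa>\nu^{16}$. Then there are $q\le s$, policies $R^0,R^1,R^2$, and, for each $t\in\mathbb Z_q$, a node $j_t\in S$, a number $u_t>0$ and a color $c(t)\in\{0,1,2\}$ with the following properties. Write

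$$x^t=u_t\,G(R^{c(t)})e_{j_t},\qquad O_k=\max_t\operatorname{osc}_k(x^t).$$

1. For every $t$, we have $u_t\le2O_{j_t}/\nu$.
2. For every $k\in S$, either the three policies agree in row $k$, or some color $c$ is *quiet* at $k$. This means that $\operatorname{osc}_k(x^t)\le O_k/\nu$ whenever $c(t)=c$.

*Proof.* **A shortest heavy walk.** Let $\beta(1)=1$, $\beta(2)=2$, and $\beta(q)=16q-36$ for $q\ge3$. Choose a closed walk $j_0\to\dots\to j_{q-1}\to j_0$ of weight at least $\nu^{\beta(q)}$, with $q$ minimal. Since $\kappa>\nu^{16}$, one exists with $q\le s$. Let $Q^t$ attain $M_{j_{t+1}j_t}$. Define

$$(a_0,\dots,a_{q-1})=\begin{cases}(1)\text{ or }(1,1),&q=1,2,\\(4,4,4),&q=3,\\(4,4,10,16,\dots,16,10),&q\ge4,\end{cases}$$

where the last line has $q-4$ entries equal to $16$. Then $\sum_ta_t=\beta(q)$. So we can write the weight of the walk as $\prod_t\rho_t$ with $\rho_t\ge\nu^{a_t}$, and choose $u_t>0$ with

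$$h_t:=M_{j_{t+1}j_t}u_t=\rho_{t+1}u_{t+1}\qquad(t\in\mathbb Z_q).$$

Give index $0$ color $0$, and color $1,\dots,q-1$ alternately by $1$ and $2$.

If $q\le2$, take $R^0=Q^0$ and $R^1=R^2=Q^{q-1}$. Item 1 is immediate, and the unused color $2$ is quiet everywhere. From now on let $q\ge3$. Cyclically consecutive indices have different colors.

**Shortcuts.** For $k\in S$, define

$$\chi_k(t,t')=M_{j_{t+1}k}M_{kj_{t'}}\,u_{t'}/h_t.$$

For $1\le d\le q-2$, the closed walk $j_{t+d}\to k\to j_{t+1}\to\dots\to j_{t+d}$ has length $d+1<q$. Its weight is $\chi_k(t,t+d)\rho_{t+1}\cdots\rho_{t+d}$. By minimality,

$$\chi_k(t,t+d)\le\nu^{\beta(d+1)-(a_{t+1}+\dots+a_{t+d})}.\tag{4}$$

For these $d$, both $a_1+\dots+a_d$ and $a_{q-d+1}+\dots+a_q$ equal $\beta(d+1)+2$, where $a_q=a_0$. Also $a_2+\dots+a_{q-1}\ge\beta(q-1)+2$. Hence each of

$$\chi_k(0,t')\ \ (1\le t'\le q-2),\qquad\chi_k(t,0)\ \ (2\le t\le q-1),\qquad\chi_k(1,q-1)\tag{5}$$

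is at most $\nu^{-2}$.

**Owners.** Say that $t$ *owns* $k$ if $\chi_k(t,t)>1/\nu$. For $2\le d\le q-2$, (4) gives

$$\chi_k(t,t)\chi_k(t+d,t+d)=\chi_k(t,t+d)\chi_k(t+d,t)\le\nu^{\beta(d+1)+\beta(q-d+1)-\beta(q)}=\nu^{-4}.$$

For $q=3$, it gives $\prod_t\chi_k(t,t)=\prod_t\chi_k(t,t+1)\le\nu^{-6}$. So each node has at most two owners, and two owners are consecutive.

Define row $k$ of the three policies as follows.

- If $k$ has no owner, use any common admissible row.
- If $t$ is its only owner, use $Q^t_k$ in all three.
- If its owners are $t$ and $t+1$, use $Q^{t+1}_k$ in $R^{c(t+1)}$ and $Q^t_k$ in the other two. Call such a node *split*.

Then $R^{c(t)}$ agrees with $Q^t$ at every node owned by $t$. By (2),

$$\operatorname{osc}_{j_{t+1}}(x^t)\ge(1-s/\nu)h_t.$$

**Removing weak splits.** Suppose a split node $k$ has an owner $t$ with

$$M_{j_{t+1}k}\operatorname{osc}_k(x^t)\le h_t/\nu.\tag{6}$$

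Give all three policies the row of the other owner at $k$, declare $k$ no longer split, and recompute the vectors. This changes each $\operatorname{osc}_{j_{t'+1}}(x^{t'})$ by at most $h_{t'}/\nu$. For $t'=t$ this follows from (2) and (6). The policy of the other owner is unchanged. For a non-owner it follows from (2) and $\chi_k(t',t')\le1/\nu$.

Repeat while possible, which is at most $s$ times. At the end,

$$O_{j_{t+1}}\ge(1-2s/\nu)h_t\ge\nu u_{t+1}/2.$$

This is item 1.

**Quiet colors.** The policies agree at every node that is not split. Let $k$ still be split, and let $t$ be either owner. Since (6) fails, every $t'$ satisfies

$$\operatorname{osc}_k(x^{t'})\le M_{kj_{t'}}u_{t'}=\chi_k(t,t')\,h_t/M_{j_{t+1}k}\le\nu\,\chi_k(t,t')\,O_k.$$

Consider the color used by neither owner. It is quiet if each index $t'$ of that color has $\chi_k(t,t')\le\nu^{-2}$ for some owner $t$. This follows from (5):

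- If neither owner is $0$, then $t'=0$. Use the larger owner.
- If the owners are $q-1$ and $0$, use $0$.
- If the owners are $0$ and $1$, use $0$ for $t'\le q-2$ and use $1$ for $t'=q-1$. ∎

The next observation prevents cancellation when we add the vectors $x^t$.

**Lemma 2.** Given at most $s$ complex linear forms on $\mathbb R^r$, there is $\theta\in[0,1]^r$ at which each form has modulus at least $1/(4s)$ times the largest modulus of its coefficients.

*Proof.* Choose $\theta$ uniformly. For one form, condition on all coordinates except that of its largest coefficient. The bad values lie in an interval of length at most $1/(2s)$. Apply the union bound. ∎

A *complex policy* is defined like a policy, except that row $i\in S$ may be any complex vector supported on $\mathcal N(i)$ with sum one. The following is an application of Bernstein's growth inequality. The ellipses in the proof come from the theory of the extremal function of a simplex [2].

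**Lemma 3.** Let $Z$ be a complex policy whose rows in $S$ have $\ell_1$-norm at most $t$, where $t>1$. Put $R=t+\sqrt{t^2-1}$. Then $\varrho(Z)\le\gamma_1R$. For an alternating LEMM, $\varrho(Z)\le\gamma_1\sqrt R$.

*Proof.* Let $h=\sqrt{t^2-1}$, and let $p$ be row $i\in S$ of $Z$. For $l\in\mathcal N(i)$, choose $r_l\ge|p_l|$ with $\sum_lr_l=t$, and put

$$a_l=\frac{tr_l-\operatorname{Re}p_l}{h^2},\qquad 2c_l=\frac{t\operatorname{Re}p_l-r_l}{h^2}+\mathrm i\,\frac{\operatorname{Im}p_l}{h}.$$

Then $\sum_la_l=1$, $\sum_lc_l=0$, $a_l\ge0$, and $a_l^2-4|c_l|^2=(r_l^2-|p_l|^2)/h^2\ge0$. Thus $p(\zeta)=a+c\zeta+\bar c/\zeta$ is a probability vector for $|\zeta|=1$. Since $R+1/R=2t$ and $R-1/R=2h$, we also have $p(R)=p$.

Doing this in every row of $S$ gives $Q(\zeta)$, with $Q(R)=Z$ and $Q(\zeta)\in\mathcal P$ on the unit circle. The Laurent polynomial $\operatorname{tr}Q(\zeta)^k$ has degree at most $k$, and modulus at most $n\gamma_1^k$ on that circle. The maximum principle, applied to $\zeta^{-k}\operatorname{tr}Q(\zeta)^k$ outside the circle, gives $|\operatorname{tr}Z^k|\le n\gamma_1^kR^k$. Finally, $\varrho(Z)=\limsup_k|\operatorname{tr}Z^k|^{1/k}$.

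In the alternating case, a closed walk contributing to the trace visits $S$ at most $k/2$ times. So the degree is at most $k/2$. ∎

**Theorem 1 (Bounded cycle gain).**

1. If $\gamma_5<1$, then $\kappa\le\big(400s^3/(1-\gamma_5)\big)^{16}$.
2. If $\gamma_1\le1/4$, or if the LEMM is alternating and $\gamma_1\le1/2$, then $\kappa\le(320s^2)^{16}$.

*Proof.* Write the claimed bound as $\nu^{16}$, suppose it fails, and apply Lemma 1. For each $k\in S$, fix an index $t(k)$ and a pair of neighbors attaining $O_k$.

(1) Let $H=1/(1-\gamma_5)$. For $\alpha\in[0,1]^3$ and $\theta\in[0,1]^q$, put

$$y=\sum_t\theta_tu_te_{j_t},\qquad x=\sum_c\alpha_cG(R^c)y.$$

The difference of $x$ over the pair fixed at $k$ is bilinear in $(\alpha,\theta)$. Its coefficient at $\alpha_{c(t(k))}\theta_{t(k)}$ has modulus $O_k$. Apply Lemma 2 first to choose $\alpha$, using the coefficients of the $\theta_{t(k)}$ as forms, and then to choose $\theta$. We obtain $\operatorname{osc}_k(x)\ge O_k/(16s^2)$ for all $k$. In particular $y\ne0$. By item 1 of Lemma 1,

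$$|y_k|\le2sO_k/\nu\le(32s^3/\nu)\operatorname{osc}_k(x).$$

As $Q,Q'$ range over $\mathcal P$, the coordinates $k\in S$ of $(Q-Q')x$ range independently over $[-\operatorname{osc}_k(x),\operatorname{osc}_k(x)]$. The other coordinates vanish. Hence $y=(32s^3/\nu)(Q-Q')x$ for some policies $Q,Q'$.

By Proposition 1, there is a norm in which the five policies $R^0,R^1,R^2,Q,Q'$ have norm at most $1-1/(2H)$. In this norm $\|x\|\le6H\|y\|$. So $\|y\|\le(384s^3H/\nu)\|y\|<\|y\|$, a contradiction.

(2) Let $\omega=e^{2\pi\mathrm i/3}$, and put

$$z^c=\sum_{t:\,c(t)=c}\theta_tx^t,\qquad z=\sum_c\omega^cz^c.$$

Choose $\theta$ by Lemma 2 so that $\operatorname{osc}_k(z)\ge O_k/(4s)$ for all $k$. Then $z\ne0$, and $z_k=q_k^\top z$ on $S_{\rm aff}$. We construct a complex policy that fixes $z$.

Fix $k\in S$, and let $p^c$ be row $k$ of $R^c$. Dot products below involve no conjugation. By item 1 of Lemma 1,

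$$\Big|z_k-\sum_c\omega^c\,p^c\cdot z^c\Big|\le2sO_k/\nu.$$

If the three rows agree, let $p$ be the common row. Otherwise let $c$ be a quiet color and let $a,b$ be the other two. Consider the real numbers $X=(p^a-p^b)\cdot z^a$ and $Y=(p^a-p^b)\cdot z^b$. Set

$$\lambda=\frac{\omega^aX}{\omega^aX+\omega^bY},\qquad p=\lambda p^a+(1-\lambda)p^b,$$

with $\lambda=0$ if $X=Y=0$. Since $|\omega^aX+\omega^bY|^2=X^2-XY+Y^2\ge(|X|+|Y|)^2/4$, we have $\|p\|_1\le2$. By the choice of $\lambda$,

$$p\cdot(\omega^az^a+\omega^bz^b)=\omega^ap^a\cdot z^a+\omega^bp^b\cdot z^b.$$

For the quiet color, $|(p^c-p)\cdot z^c|\le\|p\|_1\operatorname{osc}_k(z^c)\le2sO_k/\nu$. So in both cases,

$$|z_k-p\cdot z|\le4sO_k/\nu\le(16s^2/\nu)\operatorname{osc}_k(z)=\operatorname{osc}_k(z)/20.$$

Remove this error by adding to $p$ a multiple of $e_l-e_{l'}$, where $l,l'$ attain $\operatorname{osc}_k(z)$. The resulting row has sum one and $\ell_1$-norm at most $2.1$.

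These rows form a complex policy $Z$ with $Zz=z$. But $2.1+\sqrt{2.1^2-1}<4$, so Lemma 3 gives $\varrho(Z)<1$, a contradiction. ∎

**Remark 1.** Enlarging $\nu$ by a constant factor brings $2.1$ arbitrarily close to $2$. So $1/4$ can be replaced by any constant below $2-\sqrt3$. We have not optimized the exponents.

## 4 Algorithms for LEMM Subclasses

Section 4.1 treats halting LEMMs in terms of their cycle gain. Section 4.2 gives a much faster algorithm when $\gamma_\infty<1$.

### 4.1 Algorithms for Halting LEMMs

The algorithm updates both players at once, using a quadratic regularizer whose strength slowly decreases. It builds on three known ideas: regularized PI as a Newton method [7, 9], learning a scaling from failed runs [5], and fixing variables from an approximate solution, as in Tardos's strongly polynomial algorithms.

Fix an integer $K\ge\kappa$. We remove the need to know it later. Put

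$$L=2sK,\qquad\varepsilon=\frac1{8nL^2},\qquad\xi=\frac\varepsilon4,\qquad\Lambda=(3K^2)^{s^3}.$$

*Preconditioning.* For a matrix $0\le B\le M$ and a positive vector $w\in\mathbb R^S$, define

$$\operatorname{cl}_B(w)_i=\max\Big\{w_{j_0}\prod_{t<r}\frac{B_{j_{t+1}j_t}}K\ :\ 0\le r<s,\ \ j_0,\dots,j_r\in S,\ \ j_r=i\Big\}.$$

This takes $s$ Bellman–Ford rounds to compute. Deleting a cycle from a walk does not decrease the product. So $u=\operatorname{cl}_B(w)$ satisfies $u\ge w$ and $B_{ij}u_j\le Ku_i$. Moreover, if $B_{ij}w_j\le cKw_i$ for all $i,j$, with $c\ge1$, then $u\le c^sw$.

**Lemma 4.** Let $Q^0\in\mathcal P$, $u^0=\operatorname{cl}_{A(Q^0)}(\mathbf 1)$ and $u^*=\operatorname{cl}_M(u^0)$. Then $u^*\le\Lambda u^0$.

*Proof.* Let $Q,Q'$ differ only in row $k$, and write $A,A'$ for their gain matrices. Using (2) in both directions,

$$A'_{ij}\le A_{ij}+A'_{ik}A_{kj},\qquad A'_{ik}\le A_{ik}(1+A'_{kk})\le2KA_{ik}.$$

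Suppose $A_{ij}w_j\le Kw_i$ for all $i,j$. Then $A'_{ij}w_j\le3K^3w_i$, so $\operatorname{cl}_{A'}(w)\le(3K^2)^sw$.

Any policy $Q$ is reached from $Q^0$ by at most $s$ row changes. So some $w$ with $u^0\le w\le(3K^2)^{s^2}u^0$ satisfies $A(Q)_{ij}w_j\le Kw_i$. Maximizing over $Q$ gives $M_{ij}u^0_j\le(3K^2)^{s^2}Ku_i^0$. The claim follows by taking the closure once more. ∎

*Regularization.* Given a pure policy $Q^0$, positive weights $u$ and $\mu>0$, define, for probability vectors $p$ on $\mathcal N(i)$,

$$\psi_i(p)=\tfrac12\|p-Q_i^0\|_2^2\in[0,1],\qquad f_i(p;x,\mu)=\sigma_i\,p\cdot x-\mu u_i\psi_i(p).$$

The regularized value of a policy is

$$x(Q,\mu)=G(Q)\Big(b-\mu\sum_{i\in S}\sigma_iu_i\psi_i(Q_i)e_i\Big).$$

The vector $x=x(Q,\mu)$ satisfies the affine equations and $\sigma_ix_i=f_i(Q_i;x,\mu)$ on $S$. Call $(Q,\mu)$ *centered* if this $x$ satisfies

$$\max_pf_i(p;x,\mu)-\sigma_ix_i\le\varepsilon\mu u_i\qquad(i\in S).$$

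An *update* replaces $(Q,\mu)$ by $(Q',(1-\xi)\mu)$. To form row $Q'_i$, take the maximizer $\hat p_i$ of $f_i(\cdot\,;x,\mu)$. Round each entry that is not a multiple of $\xi$ up or down to one, keeping the sum equal to one. This is possible because $1/\xi$ is an integer.

**Lemma 5.** If $(Q,\mu)$ is centered and its update $(Q',\mu')$ satisfies $A(Q')u\le Lu$, then $(Q',\mu')$ is centered.

*Proof.* Let $x,x'$ be the two regularized values. Fix $i\in S$, and write $\tau=\mu u_i$, $\hat p=\hat p_i$ and $p'=Q'_i$. By the optimality conditions,

$$f_i(p;x,\mu)\le f_i(\hat p;x,\mu)-\tfrac\tau2\|p-\hat p\|_2^2,\tag{7}$$

with equality when the support of $p$ lies in that of $\hat p$. In particular, equality holds for $p'$, and $\|p'-\hat p\|_2^2\le n\xi^2$.

We have $x'-x=G(Q')y$, where $y$ is supported on $S$ and

$$|y_i|=|f_i(p';x,\mu')-\sigma_ix_i|\le(\xi+n\xi^2/2+\varepsilon)\tau\le2\varepsilon\mu u_i.$$

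Hence $\operatorname{osc}_i(x'-x)\le2L\varepsilon\tau$. So, on $\mathcal N(i)$, the vector $\sigma_i(x'-x)$ is a constant plus a vector $h$ with $\|h\|_\infty\le L\varepsilon\tau$. For any $p$, (7) now gives

$$
\begin{aligned}
f_i(p;x',\mu')-f_i(p';x',\mu')
&\le-\tfrac\tau2\|p-\hat p\|_2^2+\tfrac\tau2n\xi^2+(p-\hat p)\cdot h+(\hat p-p')\cdot h+\xi\tau\\
&\le\frac{\|h\|_2^2}{2\tau}+\tfrac\tau2n\xi^2+n\xi\|h\|_\infty+\xi\tau\\
&\le\tau\big(\tfrac n2(L\varepsilon+\xi)^2+\xi\big)\le\tfrac12\varepsilon\tau\le\varepsilon\mu'u_i.
\end{aligned}
$$

Thus $(Q',\mu')$ is centered. ∎

The *gap* of action $(i,l)$ at $x$ is $g_{il}(x)=\sigma_i(v_i(x)-x_l)\ge0$. It satisfies

$$|g_{il}(x)-g_{il}(y)|\le\operatorname{osc}_i(x-y).\tag{8}$$

Deleting an action with $g_{il}(x^*)>0$ preserves halting and the solution, and does not increase $\kappa$.

**Algorithm 1: Regularized Policy Iteration, RegPI($K$).** Repeat the following phase on the current LEMM.

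1. Choose a pure policy $Q^0$ and let $x^0=G(Q^0)b$. If $v(x^0)=x^0$, return $x^0$. Otherwise set $u=\operatorname{cl}_{A(Q^0)}(\mathbf 1)$.
2. Set $R=\max_{i\in S}|v_i(x^0)-x^0_i|/u_i$ and $(Q,\mu)=(Q^0,R/\varepsilon)$.
3. If $A(Q)_{ij}u_j>2Ku_i$ for some $i,j$, double one such $u_i$ and go to step 2.
4. If $\mu\ge R/(4L^2\Lambda)$, update $(Q,\mu)$ and go to step 3.
5. Let $x=x(Q,\mu)$. Delete every action with $g_{il}(x)>\mu L\Lambda u_i$.

**Theorem 2 (Analysis of RegPI).** Without knowledge of $\kappa$, a halting LEMM can be solved exactly in $O(mn^{10}\kappa^2\log^2(2\kappa))$ iterations, each using $\mathrm{poly}(n,\log\kappa)$ arithmetic operations and comparisons. On rational input, all numbers have length polynomial in $\kappa$ and the input length.

*Proof.* First let $K\ge\kappa$, and consider one phase.

*Restarts.* The inequalities $u^0\le u\le u^*$ hold throughout, with $u^0,u^*$ as in Lemma 4. Indeed, just before $u_i$ is doubled,

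$$u_i^*\ge M_{ij}u_j^*/K\ge A(Q)_{ij}u_j/K>2u_i.$$

By Lemma 4 there are at most $s\log_2\Lambda$ restarts. Also, at all times,

$$M_{ij}u_j\le Ku_i^*\le K\Lambda u_i.\tag{9}$$

*Deletions are correct.* After the last restart, every policy used, including $Q^0$, passes step 3 and so satisfies $A(Q)u\le Lu$. The pair $(Q^0,R/\varepsilon)$ has value $x^0$ and is centered by the definition of $R$. By Lemma 5 the final pair is centered.

Since $0\le\psi_i\le1$, the final value satisfies $|v_i(x)-x_i|\le2\mu u_i$ on $S$. It satisfies the affine equations exactly. By (3), $x^*-x=G(\tilde Q)(v(x)-x)$ for some policy $\tilde Q$. So (9) gives

$$\operatorname{osc}_i(x^*-x)\le\mu L\Lambda u_i.\tag{10}$$

By (8), every deleted action has positive gap at $x^*$.

*Some action is deleted.* Let $g_i^*$ be the gap at $x^*$ of the action that $Q^0$ uses at $i$. Let $R^*=\max_ig_i^*/u_i$. We have

$$x^*-x^0=G(Q^0)\sum_{i\in S}\sigma_ig_i^*e_i,$$

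so $\operatorname{osc}_i(x^*-x^0)\le LR^*u_i$. By (8), $R\le(1+L)R^*\le2LR^*$. In step 5 we therefore have $R^*>2\mu L\Lambda$. By (8) and (10), an action attaining $R^*$ is deleted.

*Running time.* There are at most $m$ phases. Each has $O(n^4\log(2K))$ restarts. Between restarts there are $O(\xi^{-1}\log(4L^2\Lambda/\varepsilon))=O(n^6K^2\log(2K))$ updates. An update needs a matrix inversion, projections onto simplices, and rounding. The projections are computed by sorting and the rounding by binary search.

Policy entries are multiples of $\xi$. Each weight is a power of two times a product of fewer than $s$ entries of $A(Q^0)/K$. After $t$ updates, $\mu=(1-\xi)^tR/\varepsilon$. Each value vector is computed afresh from these data and the input. This proves the bound on lengths.

If $\kappa$ is unknown, run the algorithm on the original LEMM with $K=1,2,4,\dots$. Stop each run at the iteration bound just proved for that $K$, and check any output against (1). A run with $K<2\kappa$ succeeds, and the costs sum geometrically. ∎

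Combining Theorems 1 and 2 gives the main result.

**Theorem 3 (Strongly polynomial time without absolute halting).** One deterministic algorithm, given only a halting LEMM, computes its exact solution using

1. $\mathrm{poly}(n,1/(1-\gamma_5))$ arithmetic operations if $\gamma_5<1$;
2. $\mathrm{poly}(n)$ arithmetic operations if $\gamma_1\le1/4$, or if the LEMM is alternating and $\gamma_1\le1/2$.

It is strongly polynomial in case 2, and in case 1 whenever $\gamma_5\le1-1/\mathrm{poly}(n)$.

**Remark 2.** Since $\gamma_5\le\gamma_{\rm abs}$, item 1 covers the polynomial-time case of [4, Theorem 2], and its operation count does not depend on the numerical data. By Examples 2 and 3, each item also covers LEMMs whose policies do not contract in any common norm.

### 4.2 Algorithms for LEMMs with a Joint Spectral Gap

Now assume $\gamma_\infty<1$ and put $H=1/(1-\gamma_\infty)$. A pure policy $Q$ is *greedy* at $y$ if $Qy+b=v(y)$. We use simultaneous updates with lookahead, which Winnicki and Srikant [16] studied for discounted games. The analysis adapts the action elimination arguments of [1, 4, 8, 14, 17] to a norm that is unknown and need not be monotone.

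**Algorithm 2: Lookahead Policy Iteration, LookPI($d$).** Start from any pure policy $Q^0$. For $t=0,1,\dots$:

1. Compute $x^t=G(Q^t)b$, and return it if $v(x^t)=x^t$.
2. Apply $d$ steps of VI to $x^t$, and let $Q^{t+1}$ be greedy at the result.

**Theorem 4 (Analysis of LookPI).** If $d\ge2H\ln(8H)$, then LookPI($d$) returns $x^*$ after at most $m-s$ policy changes. Thus $m-s+1$ linear solves and $O(mH\log(2H))$ steps of VI suffice.

*Proof.* By Proposition 1, fix a norm in which every policy has norm at most $\theta=1-1/(2H)$. By (3), $v$ is a $\theta$-contraction in this norm.

Put $r(Q)=x^*-Qx^*-b$. Then $x^*-x^t=G(Q^t)r(Q^t)$, so $y=v^d(x^t)$ satisfies

$$\|x^*-y\|\le2H\theta^d\|r(Q^t)\|\le\tfrac14\|r(Q^t)\|.$$

Let $Q'=Q^{t+1}$, let $Q^*$ be greedy at $x^*$, and put $w=(Q^*-Q')(x^*-y)$. We have $r(Q')=(Q^*-Q')x^*$. Greediness of the two policies gives

$$0\le\sigma_ir_i(Q')\le\sigma_iw_i\qquad(i\in S).$$

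For $T\subseteq S$, let $r_T(Q')$ be $r(Q')$ with the coordinates outside $T$ set to zero. Then $r_T(Q')=Dw$ for a diagonal matrix $0\le D\le I$. Since $Q'+D(Q^*-Q')$ is a policy, $\|D(Q^*-Q')\|\le2$. Hence

$$\|r_T(Q^{t+1})\|\le2\|x^*-y\|\le\tfrac12\|r(Q^t)\|\qquad(T\subseteq S).\tag{11}$$

Give action $(i,l)$ the fixed weight $\|(x^*_i-x^*_l)e_i\|$. Apply (11) repeatedly with $T=S$, and once with $T=\{i\}$. It follows that, for $k\ge1$, every action used at time $t+k$ or later has weight at most $2^{-k}\|r(Q^t)\|$.

Suppose $r(Q^t)\ne0$, and let $c_1\ge\dots\ge c_s$ be the weights of the actions of $Q^t$. Their sum is at least $\|r(Q^t)\|$. So $c_k>2^{-k}\|r(Q^t)\|$ for some $k$. The $k$ heaviest actions of $Q^t$ are therefore never used from time $t+k$ on.

Repeat this argument from time $t+k$. Each block of $k$ rounds eliminates $k$ new actions of positive weight, and there are at most $m-s$ such actions. So $r(Q^t)=0$, that is, $x^t=x^*$, for some $t\le m-s$. ∎

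**Remark 3.** If $H$ is unknown, try $d=1,2,4,\dots$, each for $m$ rounds. This keeps the bound on VI steps and uses $O(m\log(2H))$ linear solves. Every round starts from a pure policy, so all numbers have length polynomial in $d$ and the input length. The number of VI steps has the order of the PI bound in [1] and [4, Theorem 4]. There, coefficients are nonnegative and each iteration solves a one-player game.

## 5 Discussions

Theorem 3 answers the question of [4] for $\gamma_1\le1/4$. For larger $\gamma_1$, it needs a gap for five policies at a time. We have not settled the question for every fixed $\gamma_1<1$, and the following example shows that bounding the cycle gain cannot do so.

**Example 4 (Exponential cycle gain with a fixed gap).** For $i\in[r]$, let

$$x_i=\tfrac1{65}\big(64x_i^{(2)}+f_i-g_i\big),\qquad f_i=\max\{x_{i-1},4x_{i-1}\},\qquad g_i=\max\{x_{i+1},4x_{i+1}\}.$$

Here $f_1=g_r=0$, $x_i^{(2)}$ is a delayed copy, and each argument of a maximum is its own affine variable.

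Three steps of a policy act on $x$ as $(64I+J)/65$. The matrix $J$ has subdiagonal entries $\alpha_i\in[1,4]$, superdiagonal entries $-\beta_i\in[-4,-1]$, and zeros elsewhere. It is diagonally similar to a skew-symmetric matrix of norm at most $8$. So $\gamma_1\le(64/65)^{1/6}$.

Take all $(\alpha_i,\beta_i)=(4,1)$. The leading principal minors of $I-J$ satisfy $D_k=D_{k-1}+4D_{k-2}$, so $D_r\le3^r$. The $(r-1,1)$ entry of $(I-J)^{-1}$ is $4^{r-2}/D_r$. Hence the arc $g_1\to f_r$ has weight at least $4^{r-2}/3^{r-1}$. The policy with all $(\alpha_i,\beta_i)=(1,4)$ gives the same bound for the reverse arc. Thus $\kappa\ge4^{r-2}/3^{r-1}$.

Consequently $\gamma_5$ cannot be replaced by $\gamma_1$ in item 1 of Theorem 1. We do not know whether $\gamma_2$ suffices. We also do not know whether $\gamma_\infty<1$ alone, with no lower bound on the gap, allows a polynomial-time algorithm.
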